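# A LOCAL LIMIT THEOREM WITH SHARP RATE FOR THE MAXIMUM LIKELIHOOD ESTIMATOR OF A MONOTONE FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\hat r_n$ be the maximum likelihood estimator (MLE) of a monotone failure rate $r$, based on $n$ independent observations from a distribution $F$ on $[0,\infty)$ with density $f$. Fix a point $\xi$ with $0<F(\xi)<1$ at which $r$ is positive and has a nonzero derivative. This paper concerns the density of

$$S_n=n^{1/3}\Big\{\frac{|r'(\xi)|}{2f(\xi)r^4(\xi)}\Big\}^{-1/3}\Big\{\frac1{\hat r_n(\xi)}-\frac1{r(\xi)}\Big\}.\tag{1.1}$$

The estimator is due to Grenander [5] and Marshall and Proschan [12]. Prakasa Rao [14] proved that $S_n$ converges in distribution to the law with density $\frac12\psi(\frac12x)$, where $\psi$ is the density of Chernoff [1]. Weak convergence has since been obtained under censoring [9], for general Grenander-type estimators [15], and in isotonic regression for other local shapes [11], [16]; see the survey [4]. The closest quantitative result known to us is that of Han and Kato [8]. For isotonic regression with a locally $C^2$ regression function, they bound the error of Chernoff's approximation to the distribution function by $n^{-1/3}$ times a power of $\log n$. Such bounds give no control of densities or of total variation, since they can hold for estimators with discrete laws.

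We prove, under no assumptions beyond those above, that the density of $S_n$ converges uniformly to $\frac12\psi(\frac12x)$ and that the law of $S_n$ converges in total variation. The density is taken on the event that there are observations on both sides of $\xi$, whose complement has exponentially small probability. If also

$$r(\xi+s)=r(\xi)+r'(\xi)s+O(|s|^{1+\alpha})\qquad(s\to0)\tag{1.2}$$

for some $0<\alpha\le1$, both errors are $O(n^{-\alpha/3})$, with no logarithm. For each $\alpha$ this order is attained by an increasing failure rate. Smoothness is required only at $\xi$, so $r$ may have jumps in every neighborhood of $\xi$. We know of no earlier local limit theorem for this estimator.

The proof uses the switching relation of Groeneboom [6] and the survival probability of Chernoff [1], studied further in [2] and [7]. We treat this Brownian quantity as an approximate martingale for a jump process. That is a classical device, used for example by Denisov and Wachtel [3]; logarithm-free bounds for boundary crossing probabilities go back to Nagaev [13]. What gives access to the density is that, on one side of $\xi$, the process defining the MLE has no upward jumps.

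Section 2 concerns the limiting density. Sections 3 and 4 represent and localize the MLE for an increasing failure rate (IFR). Section 5 compares the resulting processes with a Wiener process. The main theorem and its sharpness are in Section 6, and decreasing failure rates (DFR) are treated in Section 7.

**2. Definitions and some properties of the limiting density.** Recall that $r=f/(1-F)$. Put $r_0=r(\xi)$ and $\theta=F(\xi)$. Fix $s_0>0$ with $0<F(\xi-s_0)$ and $F(\xi+s_0)<1$, and define

$$\delta=\Big\{\frac{|r'(\xi)|}{nf(\xi)r_0}\Big\}^{1/3},\qquad \varepsilon_n=\sup_{|s|\le s_0}\frac{|r(\xi+s)-r_0-r'(\xi)s|}{n^{-1/3}+n^{1/3}s^2},\qquad\Delta=\delta+\varepsilon_n.\tag{2.1}$$

Differentiability at $\xi$ implies $\varepsilon_n\to0$. Indeed, bound the denominator below by $2|s|$ when $|s|\le n^{-1/6}$, and by $n^{1/3}s^2$ otherwise. Under (1.2), $\varepsilon_n=O(n^{-\alpha/3})$.

Throughout, $m$ is an arbitrary fixed integer, $m\ge2$, and $n$ is large. The positive constants $C,\gamma$, and those implied by $O$, depend only on $F,\xi,s_0,m$. Constants implied by $O_n$ may also depend on $n$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

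Let $W$ be a two-sided Wiener process, so that $\psi$ is the density of $\operatorname{argmax}\{W(t)-t^2\}$. By scaling, $\operatorname{argmax}\{W(t)-t^2/2\}$ has the even density $g(x)=2^{-2/3}\psi(2^{-2/3}x)$. For real $t$ and $y\ge0$, let

$$v(t,y)=P\Big[\sup_{u\ge0}\{W(u)-tu-u^2/2\}\le y\Big].$$

This is Chernoff's function in other coordinates [1], [7]. It is continuous and satisfies

$$v_t+tv_y+\tfrac12v_{yy}=0\quad(y>0),\qquad v(t,0)=0.\tag{2.2}$$

Write $t_\pm=\max(\pm t,0)$.

LEMMA 2.1. *The function $v$ is smooth up to $y=0$. For each partial derivative $D$ of order $1,\dots,4$,*

$$1-v(t,y)\le e^{1+t_-^2-y},\qquad |Dv(t,y)|\le C(1+|t|)^8\min(1,e^{t_-^2-y}),\tag{2.3}$$

$$|Dv(t,y)|\le Ce^{-|t|}\qquad\text{if }t\le0,\ y\le t^2/4.\tag{2.4}$$

PROOF. The supremum of $W(u)-u/2$ is standard exponential, and $u/2-tu-u^2/2\le1+t_-^2$. This gives the first inequality. Taking $u=|t|$ in the definition of $v$ gives $v(t,y)\le e^{-|t|^3/72}$ for $t\le0$, $y\le t^2/3$.

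We use the local Schauder estimates [10, Chapter IV, §10]. For a homogeneous uniformly parabolic equation with smooth coefficients, they bound each derivative of a solution in a smaller cylinder by a constant times the supremum of its modulus in a larger cylinder. They remain valid up to a flat lateral boundary on which the solution vanishes.

Near $(t,y)$, rescale space by $b=(1+|t|)^{-1}$ and time by $b^2$. The coefficients of (2.2) and their derivatives become uniformly bounded. Apply the estimates to $v$ on $\{t\le t'\le t+b^2,\ |y'-y|\le2b,\ y'\ge0\}$. This gives $|Dv|\le Cb^{-8}$ and (2.4). For $y\ge1$, apply the interior estimates to $1-v$ to obtain the rest of (2.3). ∎

Define the weights

$$\pi(z,y)=\min\Big\{\frac{1+y}{1+z_+^2},\frac{1+z_+^2}{1+y}\Big\},\qquad w(z,y)=(1+|z|)^\kappa\pi(z,y)^m.$$

Here $\kappa$ is an absolute constant, independent of $m$, which may increase from line to line. Use (2.3) when $y\ge2z_+^2$, use (2.4) when $z>0$ and $y\le z^2/4$, and note that $\pi\ge1/4$ otherwise. This gives

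$$|Dv(-z,y)|\le Cw(z,y).\tag{2.5}$$

If $|\zeta|\le1$, one of $x$ and $\zeta-x$ is at most $1$ and the other is at least $|x|-1$. Hence

$$\pi(x,y)\,\pi(\zeta-x,y)\le C/(1+x^2+y).\tag{2.6}$$

LEMMA 2.2. *Let*

$$\Gamma(z,z')=\int_0^\infty\{v_t(-z,y)v_y(-z',y)+v_y(-z,y)v_t(-z',y)\}\,dy.$$

*Then $g(x)=\Gamma(x,-x)$. For $|\zeta|\le1$, the function $\Gamma(x,\zeta-x)$ and its first two derivatives in $\zeta$ are $O((1+|x|)^{-m})$.*

PROOF. The bounds follow from (2.5) and (2.6), since the exponent in $w$ is arbitrary. The maxima of $W(t)+xt-t^2/2$ over the right and left half-lines are independent, with distribution functions $v(-x,\cdot)$ and $v(x,\cdot)$. The overall maximizer has density $g(\cdot-x)$. Therefore

$$\int_x^\infty g=\int_0^\infty v(-x,y)v_y(x,y)\,dy.$$

Differentiate in $x$ and integrate by parts in $y$. ∎

**3. The MLE for IFR.** Until Section 7, $r$ is nondecreasing. Let $X_1<\dots<X_n$ be the ordered sample and $F_n$ its empirical distribution function. Put $i=nF_n(\xi)$ and $T(s)=n\int_0^s(1-F_n)$. On $\Omega_n=\{1\le i<n\}$, the formula of [5] and [12] is

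$$\frac1{\hat r_n(\xi)}=\max_{i<k\le n}\ \min_{1\le j\le i}\frac{T(X_k)-T(X_j)}{k-j}.\tag{3.1}$$

Set $Z_n=\delta^{-1}\{1-r_0/\hat r_n(\xi)\}$, so that $S_n=-2^{1/3}Z_n$. On $\Omega_n$, the variable $Z_n$ is one of the *chord values*

$$Z_{jk}=\delta^{-1}\Big\{1-r_0\frac{T(X_k)-T(X_j)}{k-j}\Big\},\qquad j\le i<k.$$

Move away from $\xi$ to the right $(+)$ or to the left $(-)$, using the clock $t=\delta^2r_0|T(s)-T(\xi)|$. Let $s(t)$ be the position at time $t$, and let $N_\pm(t)$ count the observations reached by then. For $x<1/\delta$, put

$$c=c(x)=\frac1{\delta(1-\delta x)},\qquad Y_+(t)=ct-\delta N_+(t),\qquad Y_-(t)=\delta N_-(t)-ct.$$

We call a process $ct-\delta N(t)$ *type I* and a process $\delta N(t)-ct$ *type II*.

Let $a=r_0/(1-\delta x)$. The value of $Y_+$ just before it reaches $X_k$ is

$$\delta\{aT(X_k)-aT(\xi)-(k-1-i)\}.$$

The value of $Y_-$ on reaching $X_j$ is the same expression with $j$ in place of $k$. Since $\sup Y_+>0$, (3.1) yields

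$$Z_n\le x\quad\Longleftrightarrow\quad\sup Y_+\ge\sup Y_-.\tag{3.2}$$

The difference of these suprema is continuous and strictly increasing in $x$, and $Z_n$ is its zero.

**4. Some results on the localization of the MLE.** Put

$$L=n^{1/20},\qquad\zeta=\frac{i/n-\theta}{\delta\theta(1-\theta)}.$$

Then $\delta L^3\to0$, $E\zeta=0$ and $E\zeta^2=O(\delta)$. By Hoeffding's inequality, $P[|\zeta|>1]$ is negligible.

Suppose $|\zeta|\le1$ and $|x|\le\sqrt L$. Stop each process at its $[L\delta^{-2}]$th jump. Stop it earlier if $|\delta N(t)-t/\delta|$ reaches or exceeds $3L^3$ for type I, or $L^3$ for type II. The stopping time $\rho$ does not depend on $x$. It is at most $L+1$, and it is at least $L-1$ unless the threshold has been reached. Moreover:

(4.1) *The stopped type II process stays below $2L^3$. The type I process stops either at a jump or above $2L^3+1$.*

If the suprema of the stopped processes coincide for some $x\in(-\sqrt L,\sqrt L)$, call this unique value $Z_n^*$. Otherwise, or if $|\zeta|>1$, leave $Z_n^*$ undefined. By (4.1), coinciding suprema both occur at observations. Thus $Z_n^*$ is a chord value whenever it is defined.

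LEMMA 4.1. *The law of $Z_n$ on $\Omega_n$ and the law of $Z_n^*$ on its domain have densities $p_n$ and $p_n^*$. Both $\operatorname{ess\,sup}|p_n-p_n^*|$ and $\int|p_n-p_n^*|$ are negligible.*

PROOF. By monotonicity there is $\gamma_0>0$ such that

$$r_0\int_\xi^s(1-F)-F(s)+\theta\le-\gamma_0\qquad(s\ge0,\ |s-\xi|\ge s_0).\tag{4.2}$$

Choose $s_1>\xi+s_0$ with $r_0\int_{s_1}^\infty(1-F)<\gamma_0/4$, and write $\ell=\log n$. Call a sample of size $n-1$, with empirical distribution function $\tilde F$, *regular* if

$$|(\tilde F-F)(s)-(\tilde F-F)(\xi)|\le\ell\{(|F(s)-\theta|/n)^{1/2}+\delta^2\}\quad\text{for all }s,\tag{4.3}$$

and $r_0\int_{s_1}^\infty(1-\tilde F)\le\gamma_0/2$.

Irregularity has negligible probability. For (4.3), Bernstein's inequality on a grid of mesh $1/n$ in the $F$-scale, together with monotonicity between grid points, gives the bound $Cne^{-\gamma\ell^2}$. The second condition fails with exponentially small probability, because $1-F(s)\le e^{-r_0(s-\xi)}$ for $s\ge\xi$.

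Let $\mathcal E$ be the event that $Z_n^*$ is defined and equals $Z_n$. We claim that $\mathcal E$ holds whenever the sample consists of a regular sample and one more point in $[0,\xi]$.

For such a sample, $F_n$ satisfies the second condition, and it satisfies (4.3) with $2\ell$ in place of $\ell$. In particular $\sup|F_n-F|=O(\ell n^{-1/2})$ and $|\zeta|\le1$. While $|s(t)-\xi|\le s_0$, we have $t\asymp|s(t)-\xi|/\delta$ and

$$\delta N_\pm(t)=n\delta|F(s(t))-\theta|+O(\ell(1+\sqrt t))=\frac1\delta\int_0^t\frac{r(s(u))}{r_0}\,du+O(\ell(1+t)).$$

Consequently

$$Y_\pm(t)=\pm\frac{xt}{1-\delta x}-\frac1\delta\int_0^t\Big|\frac{r(s(u))}{r_0}-1\Big|\,du+O(\ell(1+t)),\tag{4.4}$$

where the subtracted term lies between $\gamma t^2$ and $Ct^2$. So the thresholds are not reached before time $L+1$, and $Y_\pm(t)<0$ in this range when $t\ge L-1$.

Outside this range, $Y_\pm/(n\delta)$ equals $a\int_\xi^s(1-F_n)-F_n(s)+F_n(\xi)$, up to $1/n$. By (4.2), this is at most $-\gamma_0+o(1)$ for $s\le s_1$. It increases by at most $\gamma_0/2+o(1)$ beyond $s_1$. Hence stopping changes neither supremum when $|x|\le\sqrt L$. At $x=\sqrt L$, (4.4) gives $\sup Y_+\ge\gamma L$ and $\sup Y_-\le C\ell$. The reverse holds at $x=-\sqrt L$. This proves the claim, and it follows that

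$$P(\mathcal E^c)\le(1-\theta)^n+nP[\text{irregular}].$$

Now fix a Borel set $J$, ranks $j<k$, and the label of the observation that is to have rank $j$. Condition on the other $n-1$ observations. While the remaining one has rank $j$, the difference $T(X_k)-T(X_j)$ is affine in it, with slope $-(n-j)$. Also $f\le r_0$ on $[0,\xi]$. The conditional probability that it has rank $j$, that $j\le i<k$ and that $Z_{jk}\in J$ is therefore at most $n|J|$, where $|J|$ is Lebesgue measure.

Summing over ranks and labels proves that both densities exist. On $\mathcal E^c$ the other observations must be irregular, so

$$P[\mathcal E^c,\text{ some chord value lies in }J]\le n^4|J|\,P[\text{irregular}].$$

Since $Z_n=Z_n^*$ on $\mathcal E$, the last two displays prove the lemma. ∎

Given $i$, the observations on the two sides of $\xi$ are independent samples from the two conditional distributions. For either counting process, let $(\mathcal F_t)$ be its natural filtration and $\lambda$ its intensity. For $t\le\rho$ define

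$$M(t)=\delta\Big\{N(t)-\int_0^t\lambda\Big\},\qquad B(t)=1+\sup_{u\le t}\frac{|M(u)|}{1+u}.$$

The drift of $Y$ is $\mu=c-\delta\lambda$ for type I and $\mu=\delta\lambda-c$ for type II.

LEMMA 4.2. *Condition on $i$, with $|\zeta|\le1$, and let $|x|\le\sqrt L$. Put $z=x$ for $Y_+$ and $z=\zeta-x$ for $Y_-$, and let $e(t)=z-t-\mu(t)$. For $t\le\rho$,*

$$|\delta^2\lambda(t)-1|\le C\delta(1+t),\qquad|e(t)|\le1+t/10,\tag{4.5}$$

$$|e(t)|\le C\Delta(1+z^2+t^2)B(t).\tag{4.6}$$

PROOF. Per unit of $s$, the intensity is $n(1-F_n)r$ to the right and $nF_nf/F$ to the left, with $F_n$ evaluated before the jump. Since $dt=n\delta^2r_0(1-F_n)|ds|$,

$$\delta^2\lambda_+=\frac r{r_0},\qquad\delta^2\lambda_-=\frac r{r_0}\Big\{1+\frac{F_n-F}{F(1-F_n)}\Big\}\quad\text{at }s(t).\tag{4.7}$$

Put $d(t)=|\delta N(t)-t/\delta|$, which is $O(L^3)$ up to time $\rho$. As $n\asymp\delta^{-3}$, we have $F_n(s(t))=\theta+O(\delta(1+t))$. Hence

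$$|s(t)-\xi|=\frac t{n\delta^2f(\xi)}\{1+O(\delta(1+t))\}.$$

By the definition of $\delta$,

$$\delta^{-1}\{r(s(t))/r_0-1\}=\pm t+O(\delta(1+t^2))+\beta(t),\tag{4.8}$$

where $r_0\delta\beta(t)=r(s(t))-r_0-r'(\xi)(s(t)-\xi)$. Uniformly for $t\le\rho$, the term $\beta(t)$ is both $O(\varepsilon_n(1+t^2))$ and $o(1)t$.

On the left, $f(s)=f(\xi)+O(|s-\xi|)$ gives $\theta-F(s(t))=t/(n\delta^2)+O(\delta^2(1+t^2))$. Thus

$$\frac{F_n-F}{\delta F(1-F_n)}=\zeta+O(\delta(1+t^2+d(t))).$$

Insert these estimates and $c=\delta^{-1}+x+O(\delta x^2)$ in (4.7). Since $\delta L^3\to0$, we obtain (4.5). Its first inequality gives $d(t)\le|M(t)|+C(1+t)^2\le C(1+t)^2B(t)$, and (4.6) follows. ∎

**5. Comparison with a Wiener process.** In this section $Y$ is a stopped process of either type satisfying (4.1), (4.5) and (4.6), with $|z|\le\sqrt L+1$. Probabilities are conditional on $i$. Let $A=\sup_{t\le\rho}Y(t)$, and let $\tau$ be the first time at which $Y(t)$ or $Y(t-)$ equals $A$. For a level $y\ge0$ put

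$$R(t)=y-Y(t),\qquad\sigma_y=\inf\{t\le\rho:Y(t)>y\},$$

with $\inf\emptyset=\infty$.

Since $\delta^2\lambda\le2$, the processes $\exp\{\pm M(t)-2t\}$ are supermartingales. After any stopping time $u\le\rho$, the maximal inequality gives an exponential conditional tail for $\sup_{t\ge u}|M(t)-M(u)|/(1+t-u)$. Therefore

$$E[B(\rho)^q\mid\mathcal F_u]\le C_qB(u)^q\qquad(q>0).\tag{5.1}$$

Let $\Psi(t)$ be the maximum of $|Dv(t-z,y')|$ over derivatives of order $1,\dots,4$ and over $y'\ge0$ with $|y'-R(t)|\le1$.

LEMMA 5.1. *There is a constant $C_1$ such that, with $H(t)=C_1B(t)^{C_1}(1+t)^{-4}w(z,y)$, the following hold on every path and for every $y\ge0$.*

(i) *For $t\le\sigma_y\wedge\rho$, $\ (1+z^2+t^2)^2B(t)\Psi(t)\le H(t)$.*

(ii) *If $A\le y$, then $1-v(\rho-z,R(\rho))+(1+\rho)\Psi(\rho)\le\delta^2H(\rho)$.*

(iii) *For type II, $1+\tau\le C(1+|z|)B(\rho)$ and $1/\pi(z,A)\le CB(\rho)^2$.*

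PROOF. Fix $t\le\sigma_y\wedge\rho$ and write $B=B(t)$. By (4.5),

$$|Y(u)-zu+u^2/2|\le u^2/20+2B(1+u)\qquad(u\le t).$$

Let $K$ be a large absolute constant.

*Case 1: $t+\sqrt y\ge K(B+z_+)$.* Then $R(t)-(t-z)_-^2\ge(y+t^2)/4$. By (2.3), both $\Psi(t)$ and $1-v(t-z,R(t))$ are at most $C(1+t+|z|)^8e^{-(y+t^2)/4}$. Since $1/\pi\le C(1+y+t^2)$ here, (i) follows.

*Case 2: $z\ge K(B+\sqrt y)$.* For $u\le t\wedge(z/4)$ we have $Y(u)\ge zu/2-2B$. This bound exceeds $y$ at $u=z/4$, so $t\le z/4$. Hence $R(t)+1\le y+2B+1\le(t-z)^2/4$, and (2.4) gives $\Psi(t)\le Ce^{-3z/4}$. Since $1/\pi\le1+z^2$, (i) follows.

*Case 3: neither inequality holds.* Then $1+t\le CB(1+|z|)$ and $1/\pi\le CB^2$. The polynomial bound in (2.3) gives (i).

For (ii), take $t=\rho$. If $\rho\ge L-1$ and Case 1 holds, the exponential bound also absorbs $\delta^{-2}$. If $\rho\ge L-1$ and Case 1 fails, then $B\ge\gamma L$. If $\rho<L-1$, the threshold has been reached, and (4.5) gives $B\ge L^2/4$. In the last two situations, $\delta^{-2}$, $1+\rho$ and $1+|z|$ are bounded by constants times fixed powers of $B$. Either the exponential bound of Case 1 applies, or $y\le CB^2$. Both give (ii).

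For (iii), take $y=A$. Case 1 fails at $t=\tau$, because $R(\tau)=0$. Case 2 fails at $t=\rho$, since it would give $\rho\le z/4<L-1$ and hence $B\ge L^2/4>z$. The two resulting inequalities imply (iii). ∎

From (5.1), for any stopping time $u\le\rho$,

$$E\Big[\int_u^\rho H+\sup_{u\le t\le\rho}H(t)\ \Big|\ \mathcal F_u\Big]\le C(1+u)H(u).\tag{5.2}$$

Let $\varphi(t,R)$ be one of the four functions

$$v(t-z,R),\qquad v_y(t-z,R),\qquad v_t(t-z,R)+tv_y(t-z,R),\qquad v_t(t-z,R).$$

Put $\mathcal L=\partial_t+(t-z)\partial_R+\frac12\partial_R^2$. By (2.2), $\mathcal L\varphi=0$ for the first three, and $\mathcal L\varphi=-v_y(t-z,R)$ for the fourth. Extend $\varphi$ to $R<0$ by its quadratic Taylor polynomial at $R=0$.

The process $R$ has drift $t-z+e(t)$ and jumps of size $\pm\delta$ at rate $\lambda$. Taylor's formula, (4.5) and Lemma 5.1(i) show that, up to $\sigma_y\wedge\rho$,

$$d\varphi(t,R(t))=\{\mathcal L\varphi+e\,\partial_R\varphi+O(\delta H)\}\,dt+d(\text{martingale}).\tag{5.3}$$

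By (4.6), $|e\,\partial_R\varphi|\le C\Delta H$. The formula may also be started at a stopping time $u$, with an $\mathcal F_u$-measurable level $y\ge\bar Y(u):=\sup_{t\le u}Y(t)$.

LEMMA 5.2. *For either type, and for such $u$ and $y$,*

$$|P[A\le y\mid\mathcal F_u]-v(u-z,y-Y(u))|\le C\Delta(1+u)H(u).\tag{5.4}$$

*For each fixed $y\ge0$,*

$$E\int_0^{\sigma_y\wedge\rho}v_y(t-z,R(t))\,dt=v_t(-z,y)+O(\Delta w(z,y)).\tag{5.5}$$

PROOF. Apply (5.3) to the first and fourth functions, both of which vanish at $R=0$. If $\sigma_y<\infty$, then $-\delta\le R(\sigma_y)\le0$, so their terminal values are $O(\delta H(\sigma_y))$. Otherwise Lemma 5.1(ii) shows that the terminal values are $1$ and $0$ respectively, up to $\delta^2H(\rho)$. Now use (5.2). ∎

The next lemma is the local estimate.

LEMMA 5.3. *For type I, uniformly in $z$ and $0\le y\le2L^3$, as $\eta\downarrow0$,*

$$\eta^{-1}P[y<A\le y+\eta]=v_y(-z,y)+O(\Delta w(z,y))+O_n(\eta),$$

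$$\eta^{-1}E[\tau;\ y<A\le y+\eta]=v_t(-z,y)+O(\Delta w(z,y))+O_n(\eta).$$

PROOF. Write $\sigma=\sigma_y$ and $\sigma'=\sigma_{y+\eta}\wedge\rho$. On $\{\sigma<\infty\}$ we have $Y(\sigma)=y$, because there are no upward jumps. We first work on this event, conditionally on $\mathcal F_\sigma$, and show that the error in (5.3) between $\sigma$ and $\sigma'$ is proportional to $\eta$. The weights at levels $y$ and $y+\eta$ are comparable.

Put $R'=y+\eta-Y$ and $b=1/\{50(1+|z|+\sigma)\}$. Since $b\ge\gamma/L$, we may assume $\delta,\eta<b$. Let $\nu$ be the least of $\sigma'$, $\sigma+b^2$, and the first time after $\sigma$ at which $R'\ge b$. Between $\sigma$ and $\nu$, the nonnegative process $R'(4b-R')$ has drift

$$-\mu(4b-2R')-\delta^2\lambda\le4b|\mu|-\tfrac34\le-\tfrac12.$$

It starts below $4b\eta$, and it ends at or above $3b^2$ if $R'(\nu)\ge b$. Optional stopping and Markov's inequality give

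$$E[\nu-\sigma\mid\mathcal F_\sigma]\le8b\eta,\qquad P[\nu<\sigma'\mid\mathcal F_\sigma]\le10\eta/b.$$

On $[\sigma,\nu]$ the process $Y$ moves by at most $2b$, and its drift contributes at most $b$. So $B(\nu)\le B(\sigma)+1$. Applying (5.2) at $\nu$, we obtain

$$E\Big[\int_\sigma^{\sigma'}H\ \Big|\ \mathcal F_\sigma\Big]\le C\eta(1+|z|)(1+\sigma)^2H(\sigma).\tag{5.6}$$

By (4.1), the event $A\le y+\eta$ requires a jump within time $\eta/c$ of $\sigma$. This has conditional probability at most $C\eta/\delta$, and at that jump $B\le B(\sigma)+1$. Applying (5.2) at the jump gives

$$E[\delta^2H(\rho);\ A\le y+\eta\mid\mathcal F_\sigma]\le C\delta\eta H(\sigma).\tag{5.7}$$

Use (5.3) for $v(t-z,R')$ between $\sigma$ and $\sigma'$. Its terminal value is exactly zero if $A>y+\eta$. By Lemma 5.1(ii), (5.6) and (5.7),

$$\eta^{-1}P[A\le y+\eta\mid\mathcal F_\sigma]=v_y(\sigma-z,0)+O\{\Delta(1+|z|)(1+\sigma)^2H(\sigma)\}+O_n(\eta).$$

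Taking expectations and using (5.1), we get, for $q=0,1$,

$$\eta^{-1}E[\sigma^q;\ y<A\le y+\eta]=E[\sigma^qv_y(\sigma-z,0);\ \sigma<\infty]+O(\Delta w)+O_n(\eta).$$

The second and third functions in (5.3) have boundary values $v_y(t-z,0)$ and $tv_y(t-z,0)$. Apply (5.3) to them from $0$ to $\sigma\wedge\rho$, and use Lemma 5.1(ii) and (5.2). The expectation on the right is then $v_y(-z,y)$ for $q=0$ and $v_t(-z,y)$ for $q=1$, up to $O(\Delta w)$.

It remains to replace $\sigma$ by $\tau$. The total time that $Y$ spends at its running maximum within $[y,y+\eta]$ is at most $\eta/c$. Since $\lambda\le2\delta^{-2}$, the probability of at least one jump during that time is $O_n(\eta)$, and that of at least two is $O_n(\eta^2)$. On $\{y<A\le y+\eta\}$ there is at least one such jump. If there is only one, then $0\le\tau-\sigma\le\eta/c$. As $\tau\le L+1$, the replacement changes the expectation by $O_n(\eta^2)$. ∎

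For the other side an integrated estimate suffices.

LEMMA 5.4. *Let $Y$ be of type II. Let $\Phi$ be $C^1$ on $[0,\infty)$, with $\Phi'$ integrable and $\Phi(\infty)=0$. Put*

$$\|\Phi\|_z=\sup_y|\Phi(y)|w(z,y)+\int_0^\infty(|\Phi|+|\Phi'|)(y)\,w(z,y)\,dy.$$

*Then*

$$E\Phi(A)=\int_0^\infty\Phi(y)v_y(-z,y)\,dy+O(\Delta\|\Phi\|_z),$$

$$E[\tau\Phi(A)]=\int_0^\infty\Phi(y)v_t(-z,y)\,dy+O(\Delta\|\Phi\|_z).$$

PROOF. The first formula follows from $E\Phi(A)=-\int\Phi'(y)P[A\le y]\,dy$ and (5.4) at $u=0$.

For the second, note that $\tau=\int_0^\rho1\{A>\bar Y(u)\}\,du$, and that

$$\Phi(A)1\{A>\bar Y(u)\}=-\int_{\bar Y(u)}^\infty\Phi'(y)1\{A\le y\}\,dy-\Phi(\bar Y(u))1\{A\le\bar Y(u)\}.$$

Condition on $\mathcal F_u$, apply (5.4), and integrate by parts. On $\{u<\rho\}$ the result is

$$\int_{\bar Y(u)}^\infty\Phi(y)v_y(u-z,y-Y(u))\,dy+O\{\Delta\|\Phi\|_zB(u)^{C_1}(1+u)^{-3}\}.$$

Integrate in $u$ and take expectations. By Fubini's theorem and (5.1),

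$$E[\tau\Phi(A)]=\int_0^\infty\Phi(y)\,E\int_0^{\sigma_y\wedge\rho}v_y(u-z,y-Y(u))\,du\,dy+O(\Delta\|\Phi\|_z).$$

Now apply (5.5). ∎

**6. Local limit theorem for the MLE for IFR.** We combine the estimates for the two sides of $\xi$.

THEOREM 6.1. *Let $F$ be an absolutely continuous IFR distribution on $[0,\infty)$. Suppose that $0<F(\xi)<1$, that $r(\xi)>0$, and that $r$ has a nonzero derivative at $\xi$. Define $S_n$ by (1.1) and $\varepsilon_n$ by (2.1). The law of $S_n$ restricted to $\{X_1\le\xi<X_n\}$ has a density $q_n$. For every $m$ there is a constant $C$ such that, for all large $n$,*

$$\big|q_n(x)-\tfrac12\psi(\tfrac12x)\big|\le C\Big\{\frac{n^{-1/3}+\varepsilon_n}{(1+|x|)^m}+n^{-m}\Big\}\quad\text{for all }x,\tag{6.1}$$

$$\sup_{J\ \mathrm{Borel}}\Big|P[S_n\in J]-\int_J\tfrac12\psi(\tfrac12x)\,dx\Big|\le C(n^{-1/3}+\varepsilon_n).\tag{6.2}$$

*In particular, the densities converge uniformly and the laws converge in total variation. If (1.2) holds with $0<\alpha\le1$, both errors are $O(n^{-\alpha/3})$.*

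PROOF. Condition on $i$, with $|\zeta|\le1$. Let $(A,\tau,z)$ belong to the stopped process of type I, and $(A',\tau',z')$ to that of type II. The two processes are independent.

The stopping times do not depend on $x$. Hence $A-A'$ is a strictly increasing, piecewise linear function of $c$, with derivative $\tau+\tau'$ almost everywhere. For $-\sqrt L<x_1<x_2<\sqrt L$, the variable

$$\eta^{-1}\int_{x_1}^{x_2}|c'(x)|(\tau+\tau')\,1\{A'<A\le A'+\eta\}\,dx$$

therefore lies in $[0,1]$. Since $Z_n^*$ has no atoms, it tends almost surely to $1\{x_1<Z_n^*<x_2\}$ as $\eta\downarrow0$.

Take expectations, and apply Lemma 5.3 with $y=A'$, which is allowed by (4.1). Let $\eta\downarrow0$ with $n$ fixed. As $x_1,x_2$ are arbitrary, the conditional density of $Z_n^*$ is, for almost every $|x|<\sqrt L$,

$$|c'(x)|\Big\{E[v_t(-z,A')+\tau'v_y(-z,A')]+O(\Delta)E[(1+\tau')w(z,A')]\Big\}.\tag{6.3}$$

Write $B'$ for the value of $B(\rho)$ for the type II process. Lemma 5.1(iii) and (2.6) give

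$$1+\tau'\le C(1+|x|)B',\qquad\pi(z,A')\le CB'^2/(1+x^2).$$

By (5.1), and because the exponent in $w$ is arbitrary, the error term in (6.3) is $O(\Delta(1+|x|)^{-m})$.

Apply Lemma 5.4 with $\Phi=v_t(-z,\cdot)$ and with $\Phi=v_y(-z,\cdot)$. In both cases (2.5) and (2.6) give $\|\Phi\|_{z'}=O((1+|x|)^{-m})$. Also $|c'(x)|=1+O(\delta|x|)$. Thus (6.3) equals

$$\Gamma(x,\zeta-x)+O(\Delta(1+|x|)^{-m}).$$

Now average over $i$. We have $E\zeta^2=O(\delta)$, while $E[\zeta;|\zeta|\le1]$ and $P[|\zeta|>1]$ are negligible. Taylor's formula in $\zeta$ and Lemma 2.2 yield

$$|p_n^*(x)-g(x)|\le C\Delta(1+|x|)^{-m}\qquad\text{for almost every }|x|<\sqrt L.\tag{6.4}$$

Outside this interval $p_n^*=0$, and both the supremum and the integral of $g$ are negligible. Lemma 4.1 lets us replace $p_n^*$ by $p_n$, with negligible error in both norms. Finally, $P(\Omega_n^c)=\theta^n+(1-\theta)^n$, $S_n=-2^{1/3}Z_n$, and $2^{-1/3}g(2^{-1/3}x)=\frac12\psi(\frac12x)$. This proves (6.2), and (6.1) after modifying $q_n$ on a null set. ∎

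THEOREM 6.2. *For each $0<\alpha\le1$ there is an IFR distribution satisfying the assumptions of Theorem 6.1 and (1.2) for which*

$$\liminf_{n\to\infty}n^{\alpha/3}\{P[S_n\le0]-\tfrac12\}>0.$$

*For this distribution, the uniform density error and the total variation error both have exact order $n^{-\alpha/3}$.*

PROOF. Take $\xi=1$ and $r(s)=1+s+Q(s-1)_+^{1+\alpha}$, with $Q>0$ to be chosen. Set $x=0$. Neither $\delta$ nor the law of the left process depends on $Q$. For that process, (4.6) holds with $\delta$ in place of $\Delta$. On the right, (4.8) gives

$$e(t)=\beta(t)+O(\delta(1+t^2)),\qquad\beta(t)\ge\gamma Q\delta^\alpha t^{1+\alpha}.$$

For $n\ge n_0(Q)$, the constants here and in (4.5) can be taken independent of $Q$. The same is then true in Lemma 5.1, whose proof does not use (4.6).

Repeat the proof of (5.4) on the right, with $u=0$ and $y=A'$, retaining the term containing $\beta$. Up to a negligible error,

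$$P[Z_n\ge0]=P[A\le A']=Ev(0,A')+E\int_0^{\sigma_{A'}\wedge\rho}\beta(t)v_y(t,R(t))\,dt+O(\delta),$$

where expectations are restricted to $|\zeta|\le1$. Lemma 5.4 with $\Phi=v(0,\cdot)-1$, followed by Taylor's formula in $\zeta$, gives

$$Ev(0,A')=\int_0^\infty v(0,y)v_y(0,y)\,dy+O(\delta)=\tfrac12+O(\delta).$$

Both $O(\delta)$ terms have constants independent of $Q$. By (5.5) and Lemma 5.4,

$$E\int_0^{\sigma_{A'}\wedge\rho}v_y(t,R(t))\,dt\longrightarrow\int_0^\infty v_t(0,y)v_y(0,y)\,dy=\tfrac12g(0)>0.$$

The integrand on the left is nonnegative, and times $t\le t_0\le1$ contribute at most $Ct_0$. Fixing $t_0$ small, we obtain

$$P[Z_n\ge0]-\tfrac12\ge\gamma Q\delta^\alpha-C\delta.$$

A sufficiently large $Q$ proves the first assertion, and with it the lower bound in total variation.

By (6.4) and Lemma 4.1, the integral of $|p_n-g|$ over $|x|>x_0$ is at most $C\delta^\alpha/x_0$ plus a negligible term. For a large fixed $x_0$, a discrepancy of order $\delta^\alpha$ therefore remains on $[0,x_0]$. This gives the lower bound for the uniform error. ∎

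**7. Local limit theorem for the MLE for DFR.** Suppose now that $r$ is nonincreasing on $(0,\infty)$. With $X_0=0$, the MLE [12] satisfies, on $\Omega_n$,

$$\frac1{\hat r_n(\xi)}=\min_{i<k\le n}\ \max_{0\le j\le i}\frac{T(X_k)-T(X_j)}{k-j}.$$

THEOREM 7.1. *Let $F$ be an absolutely continuous DFR distribution on $[0,\infty)$. Suppose that $0<F(\xi)<1$, that $r(\xi)>0$, and that $r$ has a nonzero derivative at $\xi$. Then all the conclusions of Theorem 6.1 hold.*

PROOF. Put $Z_n=\delta^{-1}\{r_0/\hat r_n(\xi)-1\}=2^{-1/3}S_n$, and change the sign of the chord values accordingly. Define

$$c=\frac1{\delta(1+\delta x)},\qquad a=\frac{r_0}{1+\delta x},\qquad Y_+=\delta N_+-ct,\qquad Y_-=ct-\delta N_-.$$

The value of $Y_+$ at $X_k$ is $\delta\{k-i-aT(X_k)+aT(\xi)\}$. The value of $Y_-$ just before $X_j$ is the same expression with $j$ in place of $k$. Thus (3.2) holds. The left process is now of type I and the right one of type II, and we stop them accordingly.

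In Lemma 4.1, (4.2) holds with the sign of its left side reversed. Choose $s_1>\xi+s_0$ with $1-F(s_1)<\gamma_0/2$, and define regularity by (4.3) alone. Beyond $s_1$, the process $Y_+/(n\delta)$ increases by at most $1-F_n(s_1)$. Equation (4.4) holds with $1+\delta x$ in place of $1-\delta x$. Hence $\mathcal E$ holds whenever any one point is added to a regular sample.

For the bound on chord values, leave the observation of rank $k$ free. It lies to the right of $\xi$, where $f\le r_0$, and $T(X_k)-T(X_j)$ has slope $n-k+1\ge1$ in it. The bound $n|J|$, and with it Lemma 4.1, remains valid.

Formula (4.7) is unchanged, and $\pm t$ becomes $\mp t$ in (4.8). Lemma 4.2 therefore holds with $z=x$ on the right and $z=-\zeta-x$ on the left. Section 5 uses only the type of a process and (4.1), (4.5) and (4.6). Since $\Gamma$ is symmetric, the proof of Theorem 6.1 applies with $-\zeta$ in place of $\zeta$. ∎
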